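# WHEN DAMPING REPLACES THE LINE SEARCH: UNIT-STEP QUASI-NEWTON METHODS FOR SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powell's damping modifies the gradient difference whenever the ratio of observed to predicted curvature falls below $1-\sigma_k$. We ask whether this safeguard can replace the line search altogether. The objective is assumed strongly convex on $R^n$, $n\ge2$, with a Hessian that is bounded on the whole space and Lipschitz at the minimizer. For nonincreasing tolerances $\sigma_k\in(0,1)$, it is shown that the damped BFGS method with unit steps converges for all such functions and all starting data if and only if $\sigma_k\to0$. It always converges q-superlinearly if and only if, in addition, $\sum\sigma_k=\infty$. The method needs no function values, acceptance tests or problem constants. The sufficiency results extend to a class of self-scaling Broyden updates whose parameter is nonnegative and bounded away from the DFP value from below. Fixed tolerances are ruled out by a cycle of six points on which all curvature ratios are arbitrarily close to one.

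**Key words.** Unconstrained optimization, damped quasi-Newton updates, self-scaling technique, unit steplength, global and superlinear convergence.

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction.

We consider the problem

$$\min_{x\in R^n}f(x),\qquad n\ge2, \tag{1.1}$$

for a smooth strongly convex $f$, and the quasi-Newton iteration

$$x_{k+1}=x_k-B_k^{-1}g_k,\qquad g_k=\nabla f(x_k), \tag{1.2}$$

in which every step is accepted. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The matrices come from the combined class of Al-Baali and Khalfan (2012),

$$B_{k+1}=\tau_k\left(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\theta_k\widehat w_k\widehat w_k^T\right)+\frac{\widehat y_k\widehat y_k^T}{\widehat y_k^Ts_k}, \tag{1.3}$$

where

$$\widehat w_k=(s_k^TB_ks_k)^{1/2}\left(\frac{\widehat y_k}{\widehat y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\right).$$

For $\widehat y_k$ we take the damped vector of Powell (1978). It equals $y_k$ unless the curvature ratio

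$$\rho_k=\frac{y_k^Ts_k}{s_k^TB_ks_k} \tag{1.4}$$

is less than $1-\sigma_k$. Powell's tolerance is $\sigma_k=0.8$. The values $\theta_k=0$ and $\tau_k=1$ give the damped BFGS method.

Al-Baali and Khalfan analyse class (1.3) under the two Wolfe conditions (see also Al-Baali, 1998, 2014). They also report experiments in which the curvature condition is dropped and damping keeps the matrices positive definite. Damping thus does the work of one Wolfe condition. Our question is whether it can do the work of the function reduction condition as well.

This looks unlikely, because Powell's rule acts only after a step that is too short. However, (1.2) gives

$$g_{k+1}^Ts_k=(\rho_k-1)s_k^TB_ks_k. \tag{1.5}$$

A convex function can therefore increase only when $\rho_k>1$, and the BFGS update then multiplies $\det B_k$ by $\rho_k$. The trace limits the growth of the determinant, so repeated overshooting requires the determinant to fall on other iterations. The tolerance $\sigma_k$ limits the rate at which it can fall.

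We turn this observation into an exact criterion. Suppose that the Hessian is uniformly positive definite and bounded on $R^n$ and Lipschitz at the solution, and that $\{\sigma_k\}$ is nonincreasing. Then the unit-step damped BFGS method is guaranteed to converge globally and q-superlinearly if and only if

$$\sigma_k\to0\qquad\text{and}\qquad\sum_{k=1}^\infty\sigma_k=\infty. \tag{1.6}$$

The first condition alone characterizes global convergence. For example, it suffices to replace Powell's threshold $0.2$ by $k/(k+1)$.

Beyond quadratic functions, the classical theory of (1.2) is local (Broyden, Dennis and Moré, 1973, and Rodomanov and Nesterov, 2021). The global results without line searches that we know of use further information or further tests. Gao and Goldfarb (2019) compute a steplength from a Hessian-vector product, and Yu, Gao and Luo (2025) obtain explicit rates for this approach. The regularization of Wang, Fadili and Ochs (2024) and the steplength of Agafonov et al. (2025) involve constants of the problem, which the latter authors can also estimate by an acceptance test. Kumada, Marumo and Takeda (2026) need no constants, but use Hessian-vector products and a backtracking safeguard. Closest to (1.2) is the method of Guo and Lewis (2018), which tries only unit steps and rejects those that fail to reduce $f$. They prove its convergence for strictly convex quadratics. For the gradient method, the idea of avoiding a line search by restraining the growth of the steplength appears in Malitsky and Mishchenko (2020).

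Section 2 describes the damping technique. Section 3 proves global and superlinear convergence for a class of unit-step methods that includes self-scaling and two-sided damping. Section 4 gives choices of the tolerances, one of which switches the damping off after finitely many iterations. Section 5 shows that (1.6) is necessary, and Section 6 concludes.

## 2. Damped Gradient Differences.

For $\varphi_k\in(0,1]$, let

$$\widehat y_k=\varphi_ky_k+(1-\varphi_k)B_ks_k,\qquad \widehat\rho_k=\frac{\widehat y_k^Ts_k}{s_k^TB_ks_k}=1-\varphi_k+\varphi_k\rho_k. \tag{2.1}$$

The two-sided rule of Al-Baali (2004), used by Al-Baali and Khalfan (2012), moves the curvature ratio to the nearest point of an interval $[1-\sigma_k,1+\omega]$:

$$\varphi_k=\begin{cases}\sigma_k/(1-\rho_k),&\rho_k<1-\sigma_k,\\ \omega/(\rho_k-1),&\rho_k>1+\omega,\\ 1,&\text{otherwise.}\end{cases} \tag{2.2}$$

We assume that $0<\sigma_k\le\bar\sigma<1$ and $0<\omega\le\infty$. Powell's rule has $\omega=\infty$. Strong convexity gives $\rho_k>0$, so for that rule

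$$\varphi_k\ge\sigma_k,\qquad \ln^+\widehat\rho_k=\ln^+\rho_k, \tag{2.3}$$

where $\ln^+t=\max(0,\ln t)$.

When a single iteration is discussed, we omit the index $k$ and write $+$ for $k+1$. Define

$$\delta=s^TBs,\quad u=\frac{Bs}{\sqrt\delta},\quad v=\frac{y}{\sqrt{y^Ts}},\quad w=\frac v{\sqrt\rho}-u,\quad a=w^TB^{-1}w,\quad \mu=\frac{\varphi\rho}{\widehat\rho}.$$

Then $0<\mu\le1$, $u^TB^{-1}u=1$, $u^TB^{-1}w=0$ and $\widehat y=\sqrt\delta\,\widehat\rho\,(u+\mu w)$. Hence $\widehat w=\mu w$, as observed by Al-Baali (2004), and (1.3) becomes

$$B_+=\tau(B-uu^T+\theta\mu^2ww^T)+\widehat\rho\,(u+\mu w)(u+\mu w)^T. \tag{2.4}$$

Since $\widehat\rho(1-\mu)=1-\varphi$ and $u+\mu w=(1-\mu)u+\mu v/\sqrt\rho$, the last term satisfies

$$\widehat\rho\,(u+\mu w)(u+\mu w)^T=(1-\varphi)uu^T+\varphi vv^T-\mu(1-\varphi)ww^T. \tag{2.5}$$

The scalars $\rho$, $a$, $\varphi$ and $\mu$ are invariant under linear changes of variables, and under multiplication of $f$ and $B$ by the same positive number.

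## 3. Combining Damping with Unit Steps.

We study the following algorithm.

**Algorithm 3.1**

Step 0. Choose $x_1$ and a symmetric positive definite $B_1$. Set $k:=1$.

Step 1. Stop if $g_k=0$.

Step 2. Compute $x_{k+1}$ by (1.2), and evaluate $g_{k+1}$.

Step 3. Choose $\sigma_k$, and compute $\widehat y_k$ by (2.1) and (2.2).

Step 4. Choose $\theta_k$ and $\tau_k$, and compute $B_{k+1}$ by (1.3).

Step 5. Increase $k$ by one and return to Step 1.

A run that stops has found the solution, so we consider only infinite runs. Throughout, the parameters satisfy, for some $\nu\in(0,1]$,

$$0\le\theta_k\le1-\nu,\qquad \frac{\min(1,\widehat\rho_k)}{(1+\theta_k\mu_k^2a_k)^{1/(n-1)}}\le\tau_k\le1. \tag{3.1}$$

This allows the unscaled choice $\tau_k=1$, and also the family

$$\theta_k=\theta\in[0,1),\qquad \tau_k=\frac{\min(1,\widehat\rho_k)^\lambda}{(1+\theta\mu_k^2a_k)^{1/(n-1)}},\qquad\lambda\in[0,1]. \tag{3.2}$$

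The scaling with $\lambda=0$ is proposed by Al-Baali and Khalfan (2012), and $\lambda=1$ gives their smaller scaling value, with $\widehat\rho_k$ from (2.1) in place of $\rho_k$. Damped BFGS is the case $\theta=\lambda=0$.

It is convenient to put

$$\bar\tau=\min\{1,\ \tau(1+\theta\mu^2a)^{1/(n-1)}\}.$$

By (3.1) and the inequality $(1+t)^{-1/(n-1)}\ge1-t$ for $t\ge0$,

$$\min(1,\widehat\rho)\le\bar\tau\le1,\qquad \bar\tau-\mu^2a\le\tau\le\bar\tau. \tag{3.3}$$

**LEMMA 3.2.** *Let $B$ be positive definite, $\rho>0$ and $\varphi\in(0,1]$, and let (3.1) hold. Then $B_+$ is positive definite,*

$$\det B_+\ge\widehat\rho\,\bar\tau^{\,n-1}\det B, \tag{3.4}$$

*and, for every $t\ge\tau$,*

$$B_+\preceq(1-\varphi)B+(t-1+\varphi)(B-uu^T+\theta\mu ww^T)+\varphi vv^T. \tag{3.5}$$

*Proof.* Choose variables in which $B=I$ and $u=e_1$, so that $w\perp e_1$. The leading entry of (2.4) is $\widehat\rho$, and its Schur complement is $\tau(I+\theta\mu^2ww^T)$ on $e_1^\perp$. Thus $B_+$ is positive definite and

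$$\det B_+=\widehat\rho\,\tau^{n-1}(1+\theta\mu^2a)\det B,$$

which gives (3.4).

The first bracket in (2.4) is positive semidefinite, so replacing $\tau$ by $t$ gives an upper bound. After substitution of (2.5), the coefficient of $ww^T$ is

$$\mu[t\theta\mu-(1-\varphi)]\le\theta\mu(t-1+\varphi).$$

This proves (3.5). □

The iterates may leave the initial level set. We therefore impose the usual bounds on the whole space, and Example 5.3 shows that bounds on the level set would not suffice.

**Assumption 3.3.**

1. *The function $f$ has a continuous Hessian $G$, and $mI\preceq G(x)\preceq MI$ for all $x\in R^n$, where $0<m\le M$.*
2. *There is a constant $L$ such that $\|G(x)-G(x_*)\|\le L\|x-x_*\|$ near the minimizer $x_*$.*

Let $\kappa=M/m$, $F_k=f(x_k)-f(x_*)$ and $A_k=\int_0^1G(x_k+ts_k)\,dt$. Then $y_k=A_ks_k$, and

$$\|v_k\|^2\le M,\qquad 2mF_k\le\|g_k\|^2\le2MF_k.$$

The global analysis uses traces and determinants, in the tradition of Powell (1976) and Byrd, Nocedal and Yuan (1987). Inequality (3.7) below takes the place of the function reduction condition.

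**LEMMA 3.4.** *Let part 1 of Assumption 3.3 and (3.1) hold. Define*

$$q_k=\max(1,\|u_k\|^2/M),\qquad K=\frac3{\nu(1-\bar\sigma)}.$$

*Then Algorithm 3.1 satisfies*

$$\frac{\operatorname{trace}B_{k+1}}M+\frac\nu4\varphi_kq_k\le\frac{\operatorname{trace}B_k}M+\frac{K^2}{\nu q_k} \tag{3.6}$$

*and*

$$\ln F_{k+1}\le\ln F_k+4\sqrt\kappa\,\ln^+\rho_k-\frac1{2\kappa^{3/2}q_k}. \tag{3.7}$$

*Proof.* Inequality (3.5) with $t=1$ gives

$$\operatorname{trace}B_+\le\operatorname{trace}B+\varphi\left(\|v\|^2-\|u\|^2+\theta\mu\|w\|^2\right). \tag{3.8}$$

We have

$$\|w\|^2\le\frac{\|u\|^2}{1-\nu/2}+\frac{2\|v\|^2}{\nu\rho},\qquad \frac\mu\rho=\frac\varphi{\widehat\rho}\le\frac1{1-\bar\sigma},\qquad \frac{1-\nu}{1-\nu/2}\le1-\frac\nu2.$$

Since $\|u\|^2\ge M(q-1)$, the bracket in (3.8) is at most

$$\frac{2M}{\nu(1-\bar\sigma)}-\frac\nu2\|u\|^2\le M\left(K-\frac{\nu q}2\right)\le M\left(\frac{K^2}{\nu q}-\frac{\nu q}4\right).$$

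As $\varphi\le1$, (3.6) follows.

Next let $D=F-F_++g_+^Ts$. The standard bounds $D\ge m\|s\|^2/2$ and $D\ge\|y\|^2/(2M)$ (for the latter see Nesterov, 2004, Theorem 2.1.5) imply

$$D\ge\frac{\|s\|\|y\|}{2\sqrt\kappa}\ge\frac{\rho\delta}{2\sqrt\kappa}.$$

By (1.5), $F_+=F+(\rho-1)\delta-D$. If $\rho\le1$, it follows that $F_+\le F-\delta/(2\sqrt\kappa)$. If $\rho>1$, we use $\delta\le\|g\|\|s\|$ to obtain

$$F_+-F\le(\rho-1)\|g\|\|s\|-\frac m4\|s\|^2-\frac\delta{4\sqrt\kappa}\le2\kappa(\rho-1)^2F-\frac\delta{4\sqrt\kappa}.$$

Moreover, $\delta=\|g\|^2/\|u\|^2\ge2F/(\kappa q)$. Put $\xi=\max(0,\rho-1)$ and $\eta=1/(2\kappa^{3/2}q)\le1/2$. In both cases,

$$\frac{F_+}F\le1+2\kappa\xi^2-\eta\le(1+4\kappa\xi^2)(1-\eta)\le(1+2\sqrt\kappa\,\xi)^2e^{-\eta}.$$

Bernoulli's inequality $1+2\sqrt\kappa\,\xi\le(1+\xi)^{2\sqrt\kappa}$ now gives (3.7). □

**THEOREM 3.5.** *Let part 1 of Assumption 3.3 and (3.1) hold, and let $x_1$ and the positive definite matrix $B_1$ be arbitrary. Suppose that either*

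*(a) $\omega=\infty$ and $\displaystyle\limsup_{k\to\infty}\sigma_k<\frac{\nu^4(1-\bar\sigma)^4}{(48n)^2\kappa^4}$, which holds in particular if $\sigma_k\to0$; or*

*(b) $\omega<\infty$ and $\sum_{j\le k}\sigma_j=o(k^{1/4})$.*

*Then, for each run of Algorithm 3.1, there are $C,c>0$ such that $F_k\le Ce^{-c\sqrt k}$. In particular, $\sum_k\|x_k-x_*\|<\infty$.*

*Proof.* Put

$$S_k=\sum_{j\le k}\frac1{q_j},\qquad Z_k=\sum_{j\le k}\sigma_j,\qquad \beta=\frac{\operatorname{trace}B_1}M.$$

Summing (3.6) and (3.7), we obtain

$$\frac{\operatorname{trace}B_{k+1}}M+\frac\nu4\sum_{j\le k}\varphi_jq_j\le\beta+\frac{K^2}\nu S_k \tag{3.9}$$

and

$$\ln F_{k+1}\le\ln F_1+4\sqrt\kappa\sum_{j\le k}\ln^+\rho_j-\frac{S_k}{2\kappa^{3/2}}. \tag{3.10}$$

Since $\|u_j\|^2\le\operatorname{trace}B_j$, (3.9) gives $q_j\le1+\beta+K^2S_k/\nu$ for $j\le k$. Hence $k\le S_k(1+\beta+K^2S_k/\nu)$, so $S_k\ge c_0\sqrt k$ for some $c_0>0$. By (3.10), it is enough to prove that

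$$\limsup_{k\to\infty}\frac1{S_k}\sum_{j\le k}\ln^+\rho_j<\frac1{8\kappa^2}. \tag{3.11}$$

Inequalities (3.3) and (3.4) give

$$\det B_{j+1}\ge\max(1,\widehat\rho_j)(1-\sigma_j)^n\det B_j. \tag{3.12}$$

We take logarithms, sum, and use $\det B_{k+1}\le(\operatorname{trace}B_{k+1})^n$ and (3.9). The result is

$$\sum_{j\le k}\ln^+\widehat\rho_j\le\frac n{1-\bar\sigma}Z_k+O(\ln(2+S_k)). \tag{3.13}$$

In case (a), (2.3), Cauchy's inequality and (3.9) yield

$$\sum_{j\le k}\sqrt{\sigma_j}\le\Big(S_k\sum_{j\le k}\varphi_jq_j\Big)^{1/2}\le\Big(\frac{2K}\nu+o(1)\Big)S_k.$$

Write $\sigma_\infty=\limsup\sigma_k$. Since $S_k\to\infty$, we deduce that $\limsup Z_k/S_k\le2K\sqrt{\sigma_\infty}/\nu$. By (2.3) and (3.13), the left side of (3.11) is at most

$$\frac{6n\sqrt{\sigma_\infty}}{\nu^2(1-\bar\sigma)^2}<\frac1{8\kappa^2}.$$

In case (b), let $\ell_k=Z_k+\ln(2+S_k)$. We have

$$\rho_j\le M\|B_j^{-1}\|\le M(\operatorname{trace}B_j)^{n-1}/\det B_j,$$

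so (3.9) and (3.12) give $\max_{j\le k}\ln^+\rho_j=O(\ell_k)$. By (3.13), only $O(\ell_k)$ indices $j\le k$ have $\rho_j>1+\omega$. For all other indices, $\ln^+\rho_j=\ln^+\widehat\rho_j$. Therefore

$$\sum_{j\le k}\ln^+\rho_j=O(\ell_k^2)=o(S_k),$$

and (3.11) holds again. □

We turn to the rate of convergence. The function of Byrd and Nocedal (1989) gives only a weighted sum of squared errors, with weights $\varphi_k$ that may tend to zero. This alone does not show that the errors tend to zero. We supplement it with a consequence of unit steps: the error ratios are nondecreasing, apart from perturbations that carry the same weights or are summable.

**THEOREM 3.6.** *Let Assumption 3.3 and (3.1) hold. Consider Algorithm 3.1, allowing any $\varphi_k\in(0,1]$ in (2.1), and suppose that $\sum_k\|x_k-x_*\|<\infty$. Then $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, and the sequence*

$$r_k=\left(\frac{g_{k+1}^TB_k^{-1}g_{k+1}}{g_k^TB_k^{-1}g_k}\right)^{1/2}$$

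*has a limit. If $\sum\varphi_k=\infty$, then this limit is zero, $\rho_k\to1$, and $x_k\to x_*$ q-superlinearly. For rule (2.2), the condition $\sum\sigma_k=\infty$ is sufficient.*

*Proof.* By part 2 of the assumption, $\epsilon_k=\|A_{k+1}-A_k\|/m$ is summable. Also $A_k\preceq(1+\epsilon_k)A_{k+1}$. Below, $C$ denotes constants independent of $k$.

We first bound $B_k$, adapting the eigenvalue arguments of Fletcher (1970) and Oren and Luenberger (1974). Let $\Lambda_k$ be the least number $\Lambda\ge1$ such that $B_k\preceq\Lambda A_k$. For one iteration, use variables in which $A_k=I$. Then $y=s$, $\|v\|=1$, $v^TBv=1/\rho$ and $u^Tv=\rho^{-1/2}$. With $P=I-vv^T$, we have

$$w=-Pu,\qquad\|u\|^2=\frac1\rho+\|w\|^2,\qquad B-uu^T+ww^T=PBP, \tag{3.14}$$

the last identity because $B-uu^T$ annihilates $v$. By (2.1) and (3.3),

$$\gamma:=\bar\tau-1+\varphi\ge\varphi\min(1,\rho)\ge\varphi/\Lambda.$$

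Thus (3.5) with $t=\bar\tau$ gives

$$B_+\preceq(1-\varphi)\Lambda I+\gamma\Lambda P+\gamma\Lambda vv^T=\bar\tau\Lambda I,$$

and $\bar\tau\Lambda=(1-\varphi)\Lambda+\gamma\Lambda\ge1$. It follows that

$$1\le\Lambda_{k+1}\le(1+\epsilon_k)\bar\tau_k\Lambda_k.$$

Hence $\{B_k\}$ is bounded and

$$\sum_k(1-\bar\tau_k)\le-\sum_k\ln\bar\tau_k<\infty. \tag{3.15}$$

Now let $\psi_k=\operatorname{trace}(A_k^{-1}B_k)-\ln\det B_k$, which is bounded below. We apply (3.8) in the variables of (3.14), and use (3.4) and the concavity bound $\ln\widehat\rho_k\ge\varphi_k\ln\rho_k$. This gives

$$\psi_{k+1}\le\psi_k-\varphi_k\left(\frac1{\rho_k}-1+\ln\rho_k+\nu w_k^TA_k^{-1}w_k\right)-(n-1)\ln\bar\tau_k+C\epsilon_k. \tag{3.16}$$

The bracket is nonnegative, so $\psi_k$ is bounded above. Consequently $\det B_k$ is bounded away from zero, $\{B_k^{-1}\}$ is bounded, and $\rho_k$ stays in a compact subset of $(0,\infty)$.

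The identity $g_+=\sqrt\delta\,[(\rho-1)u+\rho w]$ shows that

$$r_k^2=(\rho_k-1)^2+\rho_k^2a_k. \tag{3.17}$$

The bracket in (3.16) is therefore at least a fixed positive multiple of $r_k^2$, and

$$\sum_k\varphi_kr_k^2<\infty. \tag{3.18}$$

The sequences $u_k$ and $r_k$ are bounded. Furthermore, $\|w_k\|\le Cr_k$, $\mu_k\le C\varphi_k$ and $|\widehat\rho_k-1|\le\varphi_kr_k$. From (2.4) and (3.3) we obtain

$$\|B_{k+1}-B_k\|\le C(\varphi_kr_k+1-\bar\tau_k). \tag{3.19}$$

For positive definite $A,B$ and $z\ne0$, define

$$N(A,B,z)=\frac{\|(I-AB^{-1})z\|_{B^{-1}}}{\|z\|_{B^{-1}}},\qquad \|z\|_{B^{-1}}^2=z^TB^{-1}z.$$

The operator $E=I-A_kB_k^{-1}$ is self-adjoint in the inner product defined by $B_k^{-1}$, and (1.2) gives $g_{k+1}=Eg_k$. In that inner product,

$$\|g_{k+1}\|^2=\langle g_k,Eg_{k+1}\rangle\le\|g_k\|\,\|Eg_{k+1}\|,$$

that is, $r_k\le N(A_k,B_k,g_{k+1})$. On the other hand, $r_{k+1}=N(A_{k+1},B_{k+1},g_{k+1})$. The function $N$ is Lipschitz in $(A,B)$, uniformly in $z$, when the eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. Hence (3.19) implies

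$$r_k-r_{k+1}\le C(\varphi_kr_k+1-\bar\tau_k+\epsilon_k).$$

Multiplying by $r_k+r_{k+1}\le2r_k$ when $r_{k+1}\le r_k$, we find in all cases that

$$r_k^2-r_{k+1}^2\le\eta_k:=C(\varphi_kr_k^2+1-\bar\tau_k+\epsilon_k).$$

By (3.15) and (3.18), $\sum\eta_k<\infty$. The sequence $r_k^2+\sum_{j<k}\eta_j$ is thus nondecreasing and bounded, so $r_k$ converges.

If $\sum\varphi_k=\infty$, then (3.18) forces the limit to be zero. In that case $\rho_k\to1$ by (3.17), and $\|g_{k+1}\|/\|g_k\|\to0$, which is equivalent to q-superlinear convergence. Finally, rule (2.2) gives $\varphi_k\ge\min(\sigma_k,\omega/\sup_j\rho_j)$, which proves the last assertion. □

Note that the summability (3.15) of the scaling factors is derived in the proof. No assumption like the condition $\sum\ln\min(1,\rho_k)>-\infty$ of Al-Baali and Khalfan (2012) is required.

## 4. Implementation.

The tolerances can be chosen without any knowledge of $f$. The simplest choice is $\sigma_k=1/(k+1)$. Alternatively, they can be reduced only when progress is poor. Recall that $\delta_k=-g_k^Ts_k$, and let

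$$\sigma_k=\frac{\bar\sigma}{1+J_k},\qquad J_k=\#\{j:\ 2\le j\le k,\ \delta_j>\delta_{j-1}/2\}. \tag{4.1}$$

With $\bar\sigma=0.8$, this starts as Powell's original rule. Both choices preserve invariance under linear changes of variables.

**COROLLARY 4.1.** *Let Assumption 3.3 and (3.1) hold. Algorithm 3.1 converges q-superlinearly, from every $x_1$ and every positive definite $B_1$, in each of the following cases:*

*(i) $\omega=\infty$ and (1.6) holds;*

*(ii) $0<\omega\le\infty$ and $\sigma_k=1/(k+1)$;*

*(iii) $\omega=\infty$ and $\sigma_k$ is given by (4.1).*

*In case (iii), $\widehat y_k=y_k$ for all sufficiently large $k$.*

*Proof.* Cases (i) and (ii) follow from Theorems 3.5 and 3.6.

In case (iii), if $J_k\to\infty$, then Theorem 3.5 gives $\sum\|x_k-x_*\|<\infty$. If $J_k$ is bounded, then $\delta_k=O(2^{-k})$. Since $S_k\le k$, inequality (3.9) gives

$$\|g_k\|^2\le\delta_k\operatorname{trace}B_k=O(k2^{-k}),$$

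and the same sum is finite. Because $\sigma_k\ge\bar\sigma/k$, Theorem 3.6 applies in either event. It gives q-superlinear convergence, $\rho_k\to1$ and $\delta_{k+1}/\delta_k\to0$. Thus $\sigma_k$ is eventually constant, and eventually $\rho_k>1-\sigma_k$. □

In particular, with $\theta_k=0$ and $\tau_k=1$, rule (4.1) makes the unit-step BFGS method globally convergent under Assumption 3.3 by modifying only finitely many gradient differences.

## 5. Examples of Failure.

We now show that no fixed tolerance, however small, works for all condition numbers. The examples of Dai (2002, 2013), in which BFGS iterates approach a polygon, concern nonconvex functions and line searches. The cycle below lies on a strongly convex function. The strategy of finding a symmetric cycle and then interpolating a convex function was used for the heavy-ball method by Goujaud, Taylor and Dieuleveut (2023).

**THEOREM 5.1.** *Let the parameters be given by (3.2), and suppose that $n=2$ or $\theta=0$. For every sufficiently small $\sigma>0$ there is a $C^\infty$ function satisfying Assumption 3.3, with $\kappa=O(\sigma^{-4})$, that has the following property. If $\omega\ge\sigma$ and $\sigma_k\ge\sigma$ for all $k$, then Algorithm 3.1, started from $x_1=0$ and $B_1=I$, cycles through six nonstationary points, and $|\rho_k-1|\le\sigma$ for all $k$.*

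*Proof.* Let $n=2$. We first describe one undamped iteration, normalized so that $B=I$ and $s=-g=e_1$. Given $\rho>0$ and $d>(1-\rho)^2/\rho$, put

$$\chi=\min(1,\rho)^\lambda,\qquad\zeta=\frac{1-\rho}{\sqrt\rho},\qquad p=\sqrt{d-\zeta^2},$$

and prescribe $g_+=(\rho-1,\ \rho\sqrt\chi\,p)^T$. The curvature ratio is then $\rho$, and $w=\sqrt\chi\,p\,e_2$. By (3.2), $\tau(1+\theta a)=\chi$. Hence (2.4) gives $B_+=W^TW$, where

$$W=\begin{pmatrix}\sqrt\rho&\sqrt{\rho\chi}\,p\\0&\sqrt\chi\end{pmatrix}.$$

Define

$$T(\rho,d)=\begin{pmatrix}d+1-\rho&\sqrt\rho\,p\\-p/\sqrt\chi&\zeta/\sqrt\chi\end{pmatrix}.$$

Direct multiplication gives $WT=\begin{pmatrix}\zeta&p\\-p&\zeta\end{pmatrix}$ and $g_+=-W^TWTe_1$. Therefore

$$T^TB_+T=dI,\qquad T^Tg_+=-de_1,\qquad\det T=d/\sqrt{\rho\chi}. \tag{5.1}$$

Thus the change of variables $T$, followed by division of $f$ by $d$, restores the normalization.

We alternate two such iterations. For small $\epsilon>0$ and $d\in[1/2,3]$, let

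$$\rho_1=e^{(1+\lambda)\epsilon},\qquad\rho_2=e^{-\epsilon},\qquad d_1=d,\qquad d_2=1/d.$$

Extend these values with period two, and put $T_k=T(\rho_k,d_k)$. Starting from $V_1=I$, $\delta_1=1$ and $x_1=0$, define

$$V_{k+1}=V_kT_k,\qquad\delta_{k+1}=d_k\delta_k,\qquad x_{k+1}=x_k+V_ke_1,$$

$$g_k=-\delta_kV_k^{-T}e_1,\qquad B_k=\delta_kV_k^{-T}V_k^{-1}.$$

By (5.1) and invariance, these sequences satisfy (1.2) and (1.3) with $\widehat y_k=y_k$.

We next choose $d$ so that the orbit closes. Let $U=T_1T_2$. Since $\chi_1=1$ and $\rho_1\rho_2\chi_2=1$, we have $\det U=1$. The function $\Theta(\epsilon,d)=1+\operatorname{trace}U$ is

$$\Theta=1+(d+1-\rho_1)\Big(\frac1d+1-\rho_2\Big)+(1-\rho_1)(1-\rho_2)-\sqrt{\rho_2}\,(1+\rho_1)p_1p_2.$$

This expression is smooth near $\epsilon=0$, and $p_1p_2=1+O(\epsilon^2)$. Uniformly in $d\in[1/2,3]$,

$$\Theta=\epsilon\Big(d-\frac{1+\lambda}d-\lambda\Big)+O(\epsilon^2),\qquad\frac{\partial\Theta}{\partial d}=O(\epsilon). \tag{5.2}$$

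In particular, $\Theta(\epsilon,1/2)<0$ for small $\epsilon$.

Consider $d_*=(\rho_1-1)/(1-\rho_2)$, which tends to $1+\lambda$ as $\epsilon\to0$, and put

$$X=1+\rho_1\rho_2-\rho_2,\qquad Y=1+\rho_1\rho_2-\rho_1.$$

At $d=d_*$ we have

$$d+1-\rho_1=d\rho_2,\qquad\frac1d+1-\rho_2=\frac{\rho_1}d,\qquad p_1^2=\frac{dX}{\rho_1},\qquad p_2^2=\frac Y{d\rho_2}.$$

Consequently,

$$\Theta(\epsilon,d_*)=X+Y-\frac{1+\rho_1}{\sqrt{\rho_1}}\sqrt{XY}=\left(\sqrt X-\sqrt{\rho_1Y}\right)\left(\sqrt X-\sqrt{Y/\rho_1}\right).$$

Now $X,Y\to1$ and $X-\rho_1Y=(1-\rho_2)(\rho_1^2-\rho_1+1)$. Both factors are therefore at least $c\epsilon$, where $c$ denotes positive constants independent of $\epsilon$. By the intermediate value theorem and (5.2), there is a $d$ with

$$\Theta(\epsilon,d)=0,\qquad\tfrac12<d\le d_*-c\epsilon. \tag{5.3}$$

For this $d$, the Cayley–Hamilton theorem gives $I+U+U^2=0$, and so $U^3=I$. Since $V_{k+2}=UV_k$, the sequences $g_k$ and $B_k$ have period six. So does $x_k$, because

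$$s_1+\dots+s_6=(I+U+U^2)(s_1+s_2).$$

It remains to construct $f$. Set $f_k=0$ for odd $k$ and $f_k=(1-\rho_2)(d+d_*)/2$ for even $k$. We claim that

$$\Gamma_{ij}:=f_j-f_i-g_i^T(x_j-x_i)\ge c\epsilon^2\qquad(i\not\equiv j \bmod 6). \tag{5.4}$$

By (1.5), for both parities of $k$,

$$\Gamma_{k+1,k}=f_k-f_{k+1}+(\rho_k-1)\delta_k=\tfrac12(1-\rho_2)(d_*-d),$$

so (5.3) proves the claim for these pairs.

For the other pairs, consider the construction at $\epsilon=0$, with any $d\in[1/2,3]$. After multiplying second coordinates by $\sqrt d$, the six steps are

$$(1,0),\quad d(1,-1),\quad(0,-1),\quad d(-1,0),\quad(-1,1),\quad d(0,1).$$

They are the successive edges of a convex hexagon with six distinct corners. Since $g_i^Ts_{i-1}=0$ and $g_i^Ts_i<0$, the vector $g_i$ is an outward normal to the edge $[x_{i-1},x_i]$. Hence $-g_i^T(x_j-x_i)>0$ at each of the other four vertices. By compactness in $d$, continuity in $\epsilon$ and $f_k=O(\epsilon)$, the corresponding $\Gamma_{ij}$ are bounded away from zero for small $\epsilon$. This proves (5.4).

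Let $m$ be a sufficiently small fixed multiple of $\epsilon^2$, and define

$$\Phi(x)=\max_{1\le i\le6}\left\{f_i+g_i^T(x-x_i)+\frac m2\|x-x_i\|^2\right\}.$$

The points and gradients are bounded uniformly in $\epsilon$. By (5.4), the $i$th quadratic attains the maximum throughout a ball of radius $c\epsilon^2$ about $x_i$. Let $f$ be the convolution of $\Phi$ with a standard radial mollifier of that radius. Then $\nabla f(x_i)=g_i\ne0$.

The function $\Phi-m\|x\|^2/2$ is a maximum of affine functions with bounded slopes. Hence $mI\preceq G(x)\preceq O(\epsilon^{-2})I$, and the third derivatives of $f$ are bounded. Thus Assumption 3.3 holds with $\kappa=O(\epsilon^{-4})$. Taking $\epsilon=\sigma/3$ gives $|\rho_k-1|\le\sigma$, so rule (2.2) never modifies $y_k$.

If $\theta=0$ and $n>2$, add $m\|z\|^2/2$ in the remaining variables $z$. These variables stay at zero, the matrices stay block diagonal, and $\tau_k$ does not depend on $n$. □

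The modifications based on function values in Al-Baali and Khalfan (2012) do not break this cycle. Their modified curvature is

$$y_k^Ts_k+3[2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k]=-2\delta_k+O(\epsilon)<0,$$

so the safeguards adopted there return the unmodified $y_k$.

We can now prove the criterion announced in Section 1.

**THEOREM 5.2.** *Let $\{\sigma_k\}\subset(0,1)$ be a prescribed nonincreasing sequence, let $\omega=\infty$, and let the parameters be given by (3.2). Consider all dimensions $n\ge2$, all functions satisfying Assumption 3.3, all $x_1$ and all positive definite $B_1$.*

*(i) Algorithm 3.1 always converges to $x_*$ if and only if $\sigma_k\to0$.*

*(ii) It always converges to $x_*$ q-superlinearly if and only if (1.6) holds.*

*For $\theta=0$, and in particular for damped BFGS, both equivalences hold in each fixed dimension $n\ge2$.*

*Proof.* Sufficiency follows from Theorems 3.5 and 3.6, with $\bar\sigma=\sigma_1$ and $\nu=1-\theta$. If $\sigma_k\not\to0$, then $\inf\sigma_k>0$, and Theorem 5.1 provides a cycle.

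Suppose that $\sum\sigma_k<\infty$. Take $f(x)=\|x\|^2/2$, $x_1\ne0$ and $B_1=b_1I$, where $b_1\prod_k(1-\sigma_k)\ge2$. By induction, $x_k$ is a multiple of $x_1$, $w_k=0$ and $B_kx_1=b_kx_1$, with

$$b_{k+1}=\widehat\rho_kb_k\ge(1-\sigma_k)b_k.$$

Thus $b_k\ge2$, and $\|x_{k+1}\|=(1-1/b_k)\|x_k\|\ge\|x_k\|/2$ for every $k$. □

Our last example explains why the Hessian is bounded on the whole space in Assumption 3.3.

**Example 5.3.** On $R^2$, let $f(x)=\|x\|^4/4+\eta h(x)$, where $h$ is smooth, is supported in the open unit disc, and equals $\|x\|^2$ near zero. For small $\eta>0$, this function is strongly convex, and its Hessian is bounded on every level set.

By the intermediate value theorem, there are $\gamma\in(-1/2,0)$ and $r>1$ such that

$$r^2=2\gamma^2-2\gamma+1,\qquad\gamma(r^4-r^2-1)=-1.$$

Let $Q$ be the rotation through $\arccos(\gamma/r)$, and put $x_k=(rQ)^ke_1$ for $k\ge0$. Then $g_k=(r^3Q)^ke_1$, and

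$$g_0^Ts_0=g_0^Ts_1=\gamma-1,\qquad g_1^Ts_0=(r^4-1)(1-\gamma),\qquad g_1^Ts_1=-r^4(1-\gamma).$$

Define $B_1$ by $B_1s_0=y_0$ and $B_1s_1=-g_1$. This matrix is symmetric and positive definite, because

$$\left(s_i^TB_1s_j\right)_{i,j=0,1}=(1-\gamma)\begin{pmatrix}r^4&1-r^4\\1-r^4&r^4\end{pmatrix}.$$

The matrices $B_{k+1}=r^2QB_kQ^T$ satisfy

$$B_ks_k=-g_k,\qquad B_{k+1}s_k=y_k,\qquad\det B_{k+1}=\rho_k\det B_k,\qquad\rho_k=r^4.$$

In two variables, symmetry, the secant equation and the determinant determine the update uniquely, so these are the BFGS matrices. Since $\rho_k>1$, Powell's damping is inactive for every choice of $\sigma_k$, and $\|x_k\|\to\infty$.

## 6. Conclusion.

For strongly convex functions whose Hessian is globally bounded and Lipschitz at the solution, Powell's damping can replace both Wolfe conditions. For damped BFGS and the self-scaling family (3.2), with nonincreasing tolerances, global convergence is guaranteed exactly when the tolerances tend to zero. Superlinear convergence is guaranteed exactly when they also have a divergent sum. The sufficiency results hold throughout the class (3.1).

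These results are asymptotic. The function may increase substantially in early iterations, and we make no claim about numerical efficiency relative to line search methods.

Two questions remain open. For damped BFGS in a fixed dimension, Theorems 3.5 and 5.1 show that a constant tolerance is safe below a multiple of $\kappa^{-4}$ and can fail above a multiple of $\kappa^{-1/4}$. We do not know the correct exponent. We also do not know whether the tolerances must tend to zero for the unscaled methods with $0<\theta<1$.
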